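\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[title]{appendix}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\ah}{\widehat{\alpha}_k}
\newcommand{\gh}{\widehat{\gamma}_k}
\newcommand{\rh}{\widehat{\rho}_k}
\newcommand{\Gh}{\widehat{G}_k}
\newcommand{\Mh}{\widehat{M}_k}
\newcommand{\Oh}{\widehat{\Omega}}

\title{\bf A Short Proof of Asymptotic Normality for Double/Debiased Machine Learning in Panel Data with Endogeneity}
\author{Claude}
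\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Sun and Xiao (2026) show that a cross-fitted debiased estimator of the average derivative effect is asymptotically normal in nonparametric panel models with two-way fixed effects and endogenous regressors. We prove their theorem in about a page. A comparison of norms replaces the analysis of penalized GMM, and the effect of cross-fold demeaning is isolated as a product of two sample means. The same argument shows that their variance estimator is consistent, and a first-order condition sharpens their rate for the Riesz representer. The original proofs treat the number of moment conditions as bounded. We show that the theorem is false if this number is unrestricted, and we extend it to growing dictionaries under any one of three further conditions.
\end{abstract}

\section{Introduction}
\label{sec1}
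Average derivatives summarize the effect of a continuous treatment without fixing a functional form. In panel data, inference on them has to cope with unobserved individual and time effects, with regressors that respond to past shocks, and with the bias of the flexible learner used for the structural function.

Double/debiased machine learning (DML) deals with this bias through orthogonal moments and cross-fitting \citep{ccddhnr2018,ceinr2022}. The orthogonal moment involves a Riesz representer, which \citet{cns2022} estimate by Lasso and \citet{bakhitov2026}, allowing for endogeneity, by penalized GMM. \citet{kv2022} treat average derivatives in panels with individual effects. \citet{wsx2026}, henceforth WSX, add time effects and endogenous regressors. They remove the time effects by subtracting means computed on an auxiliary fold, a device also used by \citet{wx2026}. Their main result, Theorem 2, is that the debiased estimator is $\sqrt N$-consistent and asymptotically normal. Their Theorem 1 gives a rate for the estimated representer, and their Theorem 3 gives a consistent variance estimator.

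The proof of the main result in WSX rests on ten lemmas. Nine of them study the penalized GMM problem, and they enter only to show that the estimated coefficients have bounded $\ell_1$ norm. The tenth controls four remainders. Demeaning makes three of these dependent across individuals, so each needs a covariance calculation.

We shorten the proof in two ways. First, the optimization problem need not be studied at all. The rank condition of WSX implies that, on the span of the dictionary, the supremum norm is bounded by a multiple of the mean square norm. Their theorem assumes that the estimated representer is mean square consistent, so it is bounded, however it was computed.

Second, the dependence created by demeaning need not be analyzed. Demeaning subtracts the same number from every residual in a fold, so it changes the fold's estimate by a product of two sample means. One is $o_p(1)$ and the other is $O_p(N^{-1/2})$, and their joint distribution is irrelevant. What is left is a single conditionally i.i.d.\ remainder. As a by-product, the auxiliary fold turns out to be unnecessary.

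Our treatment of that last remainder is standard. It combines the sample splitting bound of \citet{kbg2020} and \citet{ccddhnr2018} with the mixed bias identity \citep{rsr2021,cns2022}. The closest cross-sectional result is that of \citet{cns2023}, who obtain normality from projected rates when the estimated representer is assumed to be bounded. Comparing supremum and mean square norms on a sieve is likewise familiar from series estimation \citep{newey1997}. We prove all the steps, citing only the law of large numbers, the central limit theorem, and elementary inequalities.

One point of scope needs stating. WSX discuss large dictionaries, but their constants and proofs treat the dictionary sizes as bounded (see Section \ref{sec4}). We prove their three theorems under the same convention and with no further assumption. The convention cannot simply be dropped, because their Theorems 1 and 2 then become false (Proposition \ref{prop2}). Our proof does extend to growing dictionaries under explicit conditions, and to dictionaries of any size if the estimated representer is clipped (Proposition \ref{prop1}).

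Sections \ref{sec2} and \ref{sec3} recall the model and the estimator. Section \ref{sec4} states the results, with assumptions and theorems numbered as in WSX, and Section \ref{sec5} concludes. Appendix \ref{appa} covers aggregated effects, and Appendix \ref{appb} contains the proofs. The complete proof of the main theorem consists of Appendix \ref{app-lem} and the first half of Appendix \ref{app-main}.

\section{Framework Setup}
\label{sec2}
There are $N$ individuals and a fixed number $T$ of periods. The outcome satisfies
\[
Y_{it}=\gamma_0(V_{it})+\mu_i+\lambda_t+\varepsilon_{it},\qquad
\E(\varepsilon_{it}\mid \overline X_{1it},\overline D_{it},\overline I_{it},C_i,\mu_i,\lambda_t)=0,
\]
where a bar denotes the history up to the indicated period. Here $D_{it}$ is the treatment, $I_{it}$ is a vector of instruments, $C_i$ collects time-invariant covariates, and $X_{1it}$ is a subvector of the time-varying covariates $X_{it}$. In the static model, $V_{it}$ consists of $C_i$ and the treatments and covariates of periods $t-L,\ldots,t$. In the dynamic model, $V_{it}$ also contains lagged outcomes, and $\overline Y_{i,t-1}$ joins the conditioning set. The time effects are held fixed, and individuals are i.i.d.\ draws from a distribution that does not depend on $N$.

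Fix a period $t$ and a lag $s\le L$. Let $\Delta$ be the difference between periods $t$ and $t-s-1$, so that $\Delta\gamma=\gamma(V_{it})-\gamma(V_{i,t-s-1})$. Let $\partial$ be the partial derivative in the argument $D_{i,t-s}$. This argument does not occur in $V_{i,t-s-1}$, so $\partial\Delta\gamma=\partial\gamma(V_{it})$, which we abbreviate to $\partial\gamma$. The estimand is
\[
\theta=\theta_{0t}(s)=\E[\partial\gamma_0].
\]

Put $e=\Delta\varepsilon_{it}$ and $Z=(\overline X_{1,i,t-s-1},\overline D_{i,t-s-1},\overline I_{i,t-s-1},C_i)$, adding $\overline Y_{i,t-s-2}$ to $Z$ in the dynamic model. In both models, differencing and iterated expectations give
\begin{equation}
\label{eq-model}
\Delta Y=\Delta\gamma_0+\Delta\lambda_t+e,\qquad \E(e\mid Z)=0.
\end{equation}
As in WSX, we maintain that there is a square integrable Riesz representer $\alpha_0=\alpha_0(Z)$ with
\begin{equation}
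\label{eq-riesz}
\E[\partial h]=\E[\alpha_0h]
\end{equation}
for every square integrable $h=h(V_{it},V_{i,t-s-1})$ that has an integrable derivative $\partial h$. A constant $h$ shows that $\E\alpha_0=0$. The model enters the proofs only through \eqref{eq-model} and \eqref{eq-riesz}, so the static and dynamic cases are handled together.

\section{Estimation}
\label{sec3}
\subsection{Overview}
The estimator averages $\partial\gamma+\alpha\,(\Delta Y-\Delta\gamma)$ at estimated $\gamma$ and $\alpha$, after demeaning the residual to remove $\Delta\lambda_t$. To estimate $\alpha_0$, one chooses a dictionary $b=b(Z)$ of $p$ functions and a dictionary $d=d(V_{it})$ of $q$ test functions. Both may depend on $N$. Put
\[
G=\Cov(\Delta d,b),\qquad M=\E[\partial d].
\]
The $q\times p$ matrix $G$ is the population version of the demeaned cross moment, written $\E[\Delta d^*b']$ in WSX. By \eqref{eq-riesz} and $\E\alpha_0=0$,
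\begin{equation}
\label{eq-pop}
M-G\rho=\Cov(\Delta d,\ \alpha_0-b'\rho)\qquad(\rho\in\mathbb R^p).
\end{equation}
Penalized GMM looks for a sparse $\rho$ that makes the sample version of this vector small.

\subsection{Estimation Algorithm}
Fix $K\ge3$. For a function $f$ of one individual's data, $P_kf$ denotes its average over the $k$th fold. In this notation, the procedure of WSX reads as follows.

\begin{algorithm}\label{alg}\ 
\begin{enumerate}[leftmargin=0.7cm]
\item Independently of the data, partition the individuals into folds $\mathcal F_1,\ldots,\mathcal F_K$ of sizes $n_k$, with $n_k/N\to1/K$. Let $k'$ be the cyclic successor of $k$.
\item For each $k$, let $\mathcal A_k=\{1,\ldots,K\}\setminus\{k,k'\}$ and $N_k=\sum_{j\in\mathcal A_k}n_j$. From the folds in $\mathcal A_k$, compute an estimator $\gh$ of $\gamma_0$ and a positive semidefinite weighting matrix $\Oh$. With $j^+$ the cyclic successor of $j$ within $\mathcal A_k$, form
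\[
\Gh=\sum_{j\in\mathcal A_k}\frac{n_j}{N_k}\big\{P_j(\Delta d\,b')-(P_{j^+}\Delta d)(P_jb)'\big\},\qquad
\Mh=\sum_{j\in\mathcal A_k}\frac{n_j}{N_k}P_j\partial d .
\]
For a penalty level $r=r_N>0$, set $\ah=b'\rh$, where
\[
\rh\in\mathop{\arg\min}_{\rho\in\mathbb R^p}\ (\Mh-\Gh\rho)'\Oh(\Mh-\Gh\rho)+2r\|\rho\|_1 .
\]
\item With the demeaned residual $\widehat u_k=\Delta Y-\Delta\gh-P_{k'}(\Delta Y-\Delta\gh)$, return
\[
\widehat\theta=\widehat\theta^d_{0t}(s)=\sum_{k=1}^K\frac{n_k}{N}P_k\big(\partial\gh+\ah\widehat u_k\big).
\]
\end{enumerate}
\end{algorithm}

\section{Asymptotic Theory}
\label{sec4}
All limits are taken as $N\to\infty$. We write $Pf$ for the mean of $f$ over a new individual, with any estimated functions held fixed, and we read $\E(f\mid Z)$ in the same way. Let $\|f\|=(Pf^2)^{1/2}$, and let $\|f\|_{\sup}$ be the essential supremum of $|f|$. For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute entry. Let $\varepsilon_N\to0$ satisfy $\sqrt{\ln(q)/N}=O(\varepsilon_N)$, with $\ln q$ read as $1$ if $q=1$. The seven assumptions below are those of WSX, and conditions involving $k$ apply to every fold.

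\begin{assumption}\label{a1}
For some positive definite $\Omega$ with $\lambda_{\max}(\Omega)\le C_\Omega$, we have $\|\Oh-\Omega\|_\infty=O_p(\varepsilon_N)$.
\end{assumption}

\begin{assumption}\label{a2}
There are $C_1,\xi>0$ with the following property. If $m$ is an integer and $1\le m\le C_1\varepsilon_N^{-2/(2\xi+1)}$, then some $\rho$ with at most $m$ nonzero entries satisfies $\|\alpha_0-b'\rho\|^2\le C_1m^{-2\xi}$.
\end{assumption}

\begin{assumption}\label{a3}
Almost surely, $\|b\|_\infty\le C_b$, $\|\partial d\|_\infty\le C_m$, and $\|d\|_\infty\le C_d$ in each period.
\end{assumption}

\begin{assumption}\label{a4}
We have $\lambda_{\max}(\E[bb'])\le C_B$, and the eigenvalues of $G'\Omega G$ lie in a fixed interval $[C_L,C_U]$ with $C_L>0$. Put $C^*=(64C_UC_\Omega qC_d^2+1)C_1$. For some $C_E>0$, with probability approaching one, $\rho'\Gh'\Oh\Gh\rho\ge C_E\|\rho_J\|_2^2$ whenever $|J|\le2C^*\varepsilon_N^{-2/(2\xi+1)}$ and $\|\rho_{J^c}\|_1\le3\|\rho_J\|_1$.
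\end{assumption}

\noindent Assumption \ref{a4} forces $p\le q$. WSX introduce $C^*$ as a constant, which it is only if $q$ is. Their proofs agree with this reading: they absorb into $O(\cdot)$ and $O_p(\cdot)$ a factor $q$ in Lemma 1, factors $q^2$ in Lemmas 7 and 8, and a factor $\sqrt p$ in Lemma 8. We make the convention visible by writing $q=O(1)$ in Theorems \ref{th1} to \ref{th3}. It places no restriction on the complexity of $\gamma_0$ or of its learner.

\begin{theorem}\label{th1}
Let $q=O(1)$. Under Assumptions \ref{a1} to \ref{a4} and $\varepsilon_N=o(r)$, for every $k$,
\[
\|\ah-\alpha_0\|^2=O_p\big(r^2+\varepsilon_N^{4\xi/(2\xi+1)}\big)=o_p\big(r^2\varepsilon_N^{-2/(2\xi+1)}\big).
\]
\end{theorem}

\noindent WSX state the last bound with $O_p$ in place of $o_p$. Inference on $\theta$ needs three more assumptions.

\begin{assumption}\label{a5}
Almost surely, $|\alpha_0|\le C_\alpha$ and $\E(e^2\mid Z)\le C_z$. Also $\|\partial\gamma_0\|<\infty$.
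\end{assumption}

\begin{assumption}\label{a6}
Each of $\|\partial\gh-\partial\gamma_0\|$, $\|\Delta\gh-\Delta\gamma_0\|$ and $\|\ah-\alpha_0\|$ is $o_p(1)$.
\end{assumption}

\begin{assumption}\label{a7}
$\|\ah-\alpha_0\|\,\|\E(\Delta\gh-\Delta\gamma_0\mid Z)\|=o_p(N^{-1/2})$.
\end{assumption}

\noindent Thus a rate is required of $\gh$ only after projection on the instruments. The main theorem is stated in terms of $\psi=\partial\gamma_0-\theta+\alpha_0e$, whose value for individual $i$ is $\psi_i$.

\begin{theorem}\label{th2}
Let $q=O(1)$. Under Assumptions \ref{a1} to \ref{a7},
\[
\sqrt N(\widehat\theta-\theta)=\frac1{\sqrt N}\sum_{i=1}^N\psi_i+o_p(1)\dto N(0,\Psi),
\]
where $\Psi=\E\psi^2=\E\big(\partial\gamma_0-\theta+[\alpha_0-\E\alpha_0]e\big)^2$.
\end{theorem}

\begin{theorem}\label{th3}
Under the conditions of Theorem \ref{th2},
\[
\widehat\Psi=\sum_{k=1}^K\frac{n_k}{N}P_k\Big[\big\{\partial\gh-\widehat\theta+(\ah-P_k\ah)\widehat u_k\big\}^2\Big]\pto\Psi .
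\]
\end{theorem}

\noindent WSX also impose $\varepsilon_N=o(r)$ in these two theorems. Our proofs of them use neither that condition, nor Assumption \ref{a2}, nor the restricted eigenvalue part of Assumption \ref{a4}. Nor do they use $k'\ne k$. Both theorems therefore remain true, for any $K\ge2$, if each fold is demeaned by its own mean and all the other folds are used for training.

We now let the dictionaries grow, reading $C^*$ as a sequence. The proof of Theorem \ref{th2} uses the dimensions at a single step, which can be justified in other ways.

\begin{proposition}\label{prop1}
Let $p$ and $q$ depend arbitrarily on $N$, and suppose that Assumptions \ref{a1} to \ref{a7} hold with $\varepsilon_N=o(r)$. The conclusions of Theorems \ref{th2} and \ref{th3} hold in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $\sqrt{pq}\,\|\Delta\gh-\Delta\gamma_0\|=o_p(1)$ for every $k$;
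\item in $\widehat\theta$ and $\widehat\Psi$, each $\ah$ is clipped to a fixed bounded interval containing $[-C_\alpha,C_\alpha]$;
\item $\xi>1/2$, $q\varepsilon_N=O(1)$, and $\lambda_{\max}(\Var(\Delta d))=O(1)$.
\end{enumerate}
\end{proposition}

\noindent Case (a) is automatic when $q=O(1)$. Clipping is suggested by \citet{cns2023} for cross-sectional data, and case (c) rests on an $\ell_1$ bound of the kind obtained by \citet{cns2022}. Some additional condition is indispensable, as the last result shows.

\begin{proposition}\label{prop2}
Suppose that $q$ is allowed to diverge.
\begin{enumerate}[label=(\alph*)]
\item Assumptions \ref{a1} to \ref{a4} and $\varepsilon_N=o(r)$ can hold with $r^2\varepsilon_N^{-2/(2\xi+1)}\to0$, while $\|\ah-\alpha_0\|^2\pto1/3$.
\item Assumptions \ref{a1} to \ref{a7} and $\varepsilon_N=o(r)$ can hold with $p=q=\lfloor\ln N\rfloor+1$, while $\sqrt N\,|\widehat\theta-\theta|\pto\infty$.
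\end{enumerate}
\end{proposition}

\noindent Part (a) is an instance of the inconsistency of GMM with many moments studied by \citet{hp2006}. In part (b), both nuisance estimators are mean square consistent, but their errors are large on the same rare event.

\section{Conclusion}
\label{sec5}
The normality theorem of WSX follows from one exact decomposition, a comparison of norms, and Chebyshev's inequality. Once the nuisance estimators meet the stated consistency and rate conditions, neither the penalty nor the choice of demeaning fold affects the limit. With growing dictionaries, one must also control the product of the estimated representer and the error in the structural function, and clipping the representer is enough for this.

\begin{appendices}

\section{Aggregated effects}
\label{appa}
Suppose that the conditions of Theorem \ref{th2} hold for each pair $(t,s)$ in a finite set, and write $\psi_{ts}$ for the corresponding function $\psi$. For fixed weights $w_{ts}$, add the linear expansions in Theorem \ref{th2} and apply the central limit theorem. This gives
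\[
\sqrt N\sum_{t,s}w_{ts}\big(\widehat\theta^d_{0t}(s)-\theta_{0t}(s)\big)\dto N\Big(0,\ \E\Big[\Big(\sum_{t,s}w_{ts}\psi_{ts}\Big)^2\Big]\Big).
\]
Theorems S.1 and S.2 of WSX are the special cases with $t$ fixed and with $s=0$.

\section{Proofs}
\label{appb}
We condition on the partition into folds throughout.

\subsection{Two lemmas}
\label{app-lem}

\begin{lemma}\label{lem1}
Under Assumptions \ref{a1}, \ref{a3} and \ref{a4}, put $\kappa=2C_d\sqrt{C_\Omega/C_L}$. For every $\rho\in\mathbb R^p$,
\[
\|\rho\|_2\le\kappa\sqrt q\,\|b'\rho\|\qquad\text{and}\qquad\|b'\rho\|_{\sup}\le\kappa C_b\sqrt{pq}\,\|b'\rho\|.
\]
\end{lemma}
\begin{proof}
The $j$th entry of $G\rho$ is $\Cov(\Delta d_j,b'\rho)$, which is at most $2C_d\|b'\rho\|$ in absolute value. Hence
\[
C_L\|\rho\|_2^2\le\rho'G'\Omega G\rho\le C_\Omega\|G\rho\|_2^2\le4qC_\Omega C_d^2\|b'\rho\|^2 .
\]
The second claim follows because $|b'\rho|\le C_b\sqrt p\,\|\rho\|_2$.
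\end{proof}

The next lemma is the usual sample splitting bound \citep{kbg2020}.

\begin{lemma}\label{lem2}
If a square integrable function $f$ is computed without using fold $j$, then $P_jf=Pf+O_p(N^{-1/2}\|f\|)$ and $P_jf^2=O_p(\|f\|^2)$.
\end{lemma}
\begin{proof}
Given the other folds, $(P_jf-Pf)^2$ has mean at most $\|f\|^2/n_j$, and $P_jf^2$ has mean $\|f\|^2$. Apply Markov's inequality conditionally and take expectations.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}
This subsection is not used in the proofs of Theorems \ref{th2} and \ref{th3}.

\begin{proof}
We begin with two facts that hold in any dimension. The fold averages that define $\Gh$ and $\Mh$ are bounded and have variances $O(1/N)$, and multiplication is Lipschitz on bounded sets. So, uniformly over the entries,
\begin{equation}
\label{eq-entries}
\E\big[(\Gh-G)_{jl}^2\big]=O(1/N),\qquad \E\big[(\Mh-M)_j^2\big]=O(1/N).
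\end{equation}
Next, the first-order condition for $\rh$ is $\Gh'\Oh(\Mh-\Gh\rh)=rz$ for some $z$ with $\|z\|_\infty\le1$. For every $\rho$, therefore,
\begin{equation}
\label{eq-foc}
\Gh'\Oh\Gh(\rh-\rho)=\Gh'\Oh(\Mh-\Gh\rho)-rz .
\end{equation}

Now let $q=O(1)$ and $\delta_N=\varepsilon_N^{2\xi/(2\xi+1)}$, so that $N^{-1/2}=O(\delta_N)$. Take $\rho$ from Assumption \ref{a2} with the largest admissible $m$. Then $\|\alpha_0-b'\rho\|=O(\delta_N)$, and Lemma \ref{lem1} gives $\|\rho\|_2=O(1)$. By \eqref{eq-pop} and \eqref{eq-entries}, $\Mh-\Gh\rho=O_p(\delta_N)$. The matrices $\Gh$ and $\Oh$ are $O_p(1)$, and $\Gh'\Oh\Gh=G'\Omega G+o_p(1)$ has smallest eigenvalue at least $C_L/2$ with probability approaching one. Thus \eqref{eq-foc} gives $\|\rh-\rho\|_2=O_p(\delta_N+r)$, and
\[
\|\ah-\alpha_0\|\le\sqrt{C_B}\,\|\rh-\rho\|_2+\|b'\rho-\alpha_0\|=O_p(\delta_N+r).
\]
Finally, $\delta_N=\varepsilon_N\cdot\varepsilon_N^{-1/(2\xi+1)}$ and $r$ are both $o(r\varepsilon_N^{-1/(2\xi+1)})$, because $\varepsilon_N=o(r)$ and $\varepsilon_N\to0$.
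\end{proof}

\subsection{Proof of Theorem \ref{th2} and Theorem \ref{th3}}
\label{app-main}

\begin{proof}[Proof of Theorem \ref{th2}]
We work on the event, of probability approaching one, that the norms in Assumption \ref{a6} are finite. Define
\begin{gather*}
g_k=\Delta\gh-\Delta\gamma_0-P(\Delta\gh-\Delta\gamma_0),\qquad u_k=e-g_k,\\
R_k=(\partial\gh-\theta+\ah u_k)-\psi=\partial g_k+(\ah-\alpha_0)e-\ah g_k .
\end{gather*}
These functions are computed without folds $k$ and $k'$. Centering a function does not increase its norm or the norm of its conditional expectation, so Assumptions \ref{a6} and \ref{a7} hold with $g_k$ in place of $\Delta\gh-\Delta\gamma_0$. In particular, $\|\ah\|$ and $\|u_k\|$ are $O_p(1)$.

By \eqref{eq-model}, $\Delta Y-\Delta\gh$ differs from $u_k$ by a constant, so $\widehat u_k=u_k-P_{k'}u_k$. This gives the exact identity
\begin{equation}
\label{eq-dec}
\widehat\theta-\theta=\frac1N\sum_{i=1}^N\psi_i+\sum_{k=1}^K\frac{n_k}{N}\Big\{P_kR_k-(P_k\ah)(P_{k'}u_k)\Big\}.
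\end{equation}
The $\psi_i$ are i.i.d., with mean zero by \eqref{eq-model} and finite variance by Assumption \ref{a5}. By the central limit theorem, it suffices to show that both terms in braces are $o_p(N^{-1/2})$.

Consider the product first. We have $Pu_k=0$ and $|P\ah|=|P(\ah-\alpha_0)|\le\|\ah-\alpha_0\|$. Lemma \ref{lem2} gives
\begin{equation}
\label{eq-means}
P_k\ah=o_p(1),\qquad P_{k'}u_k=O_p(N^{-1/2}),
\end{equation}
so the product is $o_p(N^{-1/2})$.

Now consider $R_k$. Since $p\le q=O(1)$, Lemma \ref{lem1} gives
\begin{equation}
\label{eq-key}
\|\ah g_k\|\le\kappa C_b\sqrt{pq}\,\|\ah\|\,\|g_k\|=o_p(1),
\end{equation}
and therefore
\begin{equation}
\label{eq-R}
\|R_k\|\le\|\partial g_k\|+\sqrt{C_z}\,\|\ah-\alpha_0\|+\|\ah g_k\|=o_p(1).
\end{equation}
By \eqref{eq-riesz}, $P\partial g_k=P(\alpha_0g_k)$, and by \eqref{eq-model}, $P[(\ah-\alpha_0)e]=0$. Conditioning on $Z$ and using Assumption \ref{a7}, we get
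\[
|PR_k|=\big|P[(\alpha_0-\ah)g_k]\big|\le\|\ah-\alpha_0\|\,\|\E(g_k\mid Z)\|=o_p(N^{-1/2}).
\]
By Lemma \ref{lem2}, $P_kR_k=PR_k+O_p(N^{-1/2}\|R_k\|)=o_p(N^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Write $\overline\alpha=P_k\ah$ and $\overline u=P_{k'}u_k$. The expression in braces in $\widehat\Psi$ equals $\psi+Q_k$, where
\[
Q_k=R_k-(\widehat\theta-\theta)-\overline\alpha\,u_k-\overline u\,\ah+\overline\alpha\,\overline u .
\]
The scalars $\widehat\theta-\theta$, $\overline\alpha$ and $\overline u$ are $o_p(1)$, by Theorem \ref{th2} and \eqref{eq-means}. By Lemma \ref{lem2} and \eqref{eq-R}, $P_kR_k^2=o_p(1)$, while $P_ku_k^2$ and $P_k\ah^2$ are $O_p(1)$. Hence $P_kQ_k^2=o_p(1)$. The triangle inequality in $\mathbb R^N$ gives $\widehat\Psi^{1/2}=(N^{-1}\sum_i\psi_i^2)^{1/2}+o_p(1)$, and the law of large numbers finishes the proof.
\end{proof}

\subsection{Proof of the results on growing dictionaries}

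\begin{proof}[Proof of Proposition \ref{prop1}]
In Appendix \ref{app-main}, the dimensions and the form of $\ah$ served only to show that $\|\ah g_k\|=o_p(1)$. In case (a), \eqref{eq-key} still gives this. In case (b), clipping does not increase $|\ah-\alpha_0|$, so it preserves Assumptions \ref{a6} and \ref{a7}, and the clipped function is bounded.

In case (c), it suffices to show that $\|\rh\|_1=O_p(1)$, since $\|\ah\|_{\sup}\le C_b\|\rh\|_1$. The condition on $\Var(\Delta d)$ gives, uniformly in $f$,
\[
\|\Cov(\Delta d,f)\|_2=\sup_{\|v\|_2=1}\Cov(v'\Delta d,f)=O(\|f\|).
\]
The proof of Lemma \ref{lem1} then yields $\|\rho\|_2=O(\|b'\rho\|)$ uniformly in $\rho$. Let $\rho^{(j)}$ be the vector in Assumption \ref{a2} for $m=2^j$, and let $\widetilde\rho$ be the one with the largest admissible $j$. We have $\|\rho^{(0)}\|_1=O(1)$. The difference $\rho^{(j+1)}-\rho^{(j)}$ has at most $3\cdot2^j$ nonzero entries and Euclidean norm $O(2^{-j\xi})$, so its $\ell_1$ norm is $O(2^{j(1/2-\xi)})$. Summing over $j$ gives $\|\widetilde\rho\|_1=O(1)$. By \eqref{eq-pop} and \eqref{eq-entries},
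\[
\|\Mh-\Gh\widetilde\rho\|_2^2=O_p\big(\varepsilon_N^{4\xi/(2\xi+1)}+q/N\big)=O_p(\varepsilon_N).
\]
Moreover, $\lambda_{\max}(\Oh)\le C_\Omega+q\|\Oh-\Omega\|_\infty=O_p(1)$. Comparing the penalized objective at $\rh$ and at $\widetilde\rho$ gives $\|\rh\|_1\le\|\widetilde\rho\|_1+O_p(\varepsilon_N/r)=O_p(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop2}]
Both parts use the static model with $T=t=2$, $L=s=0$, $\gamma_0=0$, $\mu_i=\lambda_t=0$, and identity matrices for $\Oh$ and $\Omega$. Dropping the individual index, take the following independent variables. The treatments $D_1,D_2$ are standard logistic, the scalar covariates $X_1,X_2$ and the errors $\varepsilon_1,\varepsilon_2$ are standard normal, and $C$ is uniform on $(0,1)$. The instrument equals $D_2$ in both periods, and the time-varying covariate is left out of the conditioning set. Thus $V_t=(X_t,D_t,C)$, $Z=(D_1,D_2,C)$ and $\theta=0$.

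The variable $U_t=\tanh(D_t/2)$ is uniform on $(-1,1)$. The logistic density has logarithmic derivative $-\tanh(x/2)$, so integration by parts gives \eqref{eq-riesz} with $\alpha_0=U_2$. Assumptions \ref{a1} and \ref{a5} hold, and Assumption \ref{a3} will be evident in both parts. Let $\sigma_1,\sigma_2,\ldots$ be the independent random signs given by the binary digits of $C$, and put $\sigma_0=1$. Dictionaries are indexed from zero, and $\iota=(1,0,\ldots,0)'$.

\medskip
\noindent\emph{Part (a).} Take $p=1$, $b=U_2$, $d_0=3U_t$, and $d_j=\sigma_j\sign X_t$ for $1\le j\le N^2$. Then $G=\iota$, and Assumption \ref{a2} holds with zero error. With $\xi=1$, $\varepsilon_N=\sqrt{\ln(q)/N}$ and $r=N^{-1/3}$, we have $\varepsilon_N=o(r)$ and $r^2\varepsilon_N^{-2/3}\to0$.

For $j\ge1$, the $j$th entry of $\Gh$ is a sum $\sum_ia_i\sigma_j(C_i)$ over the training sample. The coefficients depend only on the $X$'s and $D$'s, and, uniformly in $i$,
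\[
a_i=N_k^{-1}(\sign X_{i2}-\sign X_{i1})\{U_{i2}+o_p(1)\}.
\]
Hence $\tau^2=\sum_ia_i^2$ satisfies $N_k\tau^2\pto2/3$. Given the $X$'s and $D$'s, these $N^2$ entries are i.i.d.\ with second moment $\tau^2$ and fourth moment at most $3\tau^4$. By Chebyshev's inequality, their squares sum to $N^2\tau^2\{1+o_p(1)\}$. So $\|\Gh\|_2\pto\infty$, which also completes the verification of Assumption \ref{a4}. Only the initial entry of $\Mh$ is nonzero, and $\|\Mh\|_2\le3/2$. The penalty shrinks the scalar least squares coefficient toward zero, so $|\rh|\le\|\Mh\|_2/\|\Gh\|_2\pto0$. Therefore $\|\ah-\alpha_0\|^2\pto\E U_2^2=1/3$.

\medskip
\noindent\emph{Part (b).} Put $\ell=\lfloor\ln N\rfloor$, $\eta=\ell^{-1/4}$, $S=\ell^{-1/2}\sum_{j=1}^\ell\sigma_j$, and $A=\{\sigma_1=\cdots=\sigma_\ell=1\}$. Take $\varepsilon_N=\ell^{-2}$, $r=\ell^{-1}$, and
\begin{gather*}
b_0=U_2(1-\eta\sin S),\qquad b_j=U_2\sigma_j\quad(1\le j\le\ell),\qquad d_j=3U_t\sigma_j\quad(0\le j\le\ell),\\
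\gh(V_t)=\ell^{-1/8}2^{\ell/2}\,\mathbf 1_A\,X_t .
\end{gather*}

We first check the assumptions. We have $\|\alpha_0-b_0\|^2\le\ell^{-1/2}\le m^{-1/7}$ whenever $m\le\varepsilon_N^{-7/4}=\ell^{7/2}$. So Assumption \ref{a2} holds with $\xi=1/14$ and $C_1=1$. For $1\le j\le\ell$,
\[
c_N:=\E[\sigma_j\sin S]=\sin(\ell^{-1/2})\cos^{\ell-1}(\ell^{-1/2}),\qquad\text{so}\quad c_N\sqrt\ell\to\exp(-1/2).
\]
With $v=\eta c_N(0,1,\ldots,1)'$, direct calculation gives
\[
M=\iota,\qquad G=I-v\iota',\qquad G(\iota+v)=M,\qquad\|v\|_2\le\eta,\qquad\|b'\rho\|\le2\|\rho\|_2 .
\]
By \eqref{eq-entries}, $\Gh-G$ and $\Mh-M$ have Frobenius norm $O_p(\ell/\sqrt N)$. Thus $G$ and $\Gh$ are within $o(1)$ and $o_p(1)$ of the identity in operator norm, and Assumption \ref{a4} follows. Applying \eqref{eq-foc} with $\rho=\iota+v$ gives
\begin{equation}
\label{eq-ex}
\|\rh-\iota-v\|_2=O_p(\ell^{-1/2}),\qquad\text{and hence}\qquad\|\rh-\iota-v\|_1=O_p(1).
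\end{equation}
It follows that $\|\ah-\alpha_0\|\le2\|\rh-\iota\|_2+\eta=o_p(1)$. Also $\partial\gh=0$, $\|\Delta\gh\|^2=2\ell^{-1/4}$ and $\E(\Delta\gh\mid Z)=0$. So Assumptions \ref{a6} and \ref{a7} hold.

We now show that the estimator fails. Recall that $r\sqrt{p}\cdot\sqrt p=O(1)$ made the $\ell_1$ error in \eqref{eq-ex} bounded. On $A$, we therefore have $\ah=h_kU_2$ for the scalar
\[
h_k=\eta c_N\ell+O_p(1)=\ell^{1/4}\{\exp(-1/2)+o_p(1)\}.
\]
The residual $u=e-\Delta\gh$ is the same function for all $k$. Collecting the coefficient of each $u_i$ gives $\widehat\theta=N^{-1}\sum_iw_iu_i$, where
\[
w_i=\widehat\alpha_{k'}(Z_i)-\frac{n_k}{n_{k'}}P_k\ah\qquad(i\in\mathcal F_{k'}).
\]
The dictionaries involve only $D_1$, $D_2$ and $C$, so the weights are functions of $Z_1,\ldots,Z_N$. Given these, the $u_i$ are independent centered normal variables. Hence $\sqrt N\,\widehat\theta$ is conditionally centered normal, with variance at least
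\begin{equation}
\label{eq-var}
\frac{2\ell^{-1/4}2^\ell}{N}\sum_{i=1}^N\mathbf 1_{A_i}w_i^2 .
\end{equation}
Consider the individuals for whom $A_i$ occurs and $|U_{i2}|>1/2$. Their number is binomial with mean $N2^{-\ell-1}\to\infty$, so it exceeds $N2^{-\ell-2}$ with probability approaching one. As in \eqref{eq-means}, $P_k\ah=o_p(1)$. Since $\exp(-1/2)>1/2$, all of these individuals have $|w_i|\ge\ell^{1/4}/4$ with probability approaching one. Then \eqref{eq-var} is at least $\ell^{1/4}/32$, which tends to infinity. Therefore $\sqrt N\,|\widehat\theta-\theta|\pto\infty$.
\end{proof}
\end{appendices}

\end{document}
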